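\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\tV}{\widetilde{\boldsymbol{V}}}
\newcommand{\tw}{\widetilde{\boldsymbol{w}}}
\newcommand{\tb}{\widetilde{\beta}}
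\newcommand{\tm}{\widetilde{m}}
\newcommand{\ws}{\boldsymbol{w}^{\star}}
\newcommand{\xs}{\boldsymbol{x}^{\star}}
\newcommand{\xst}{\boldsymbol{x}^{\star\top}}
\newcommand{\tp}{^{\top}}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sketched Linear Bandits through a Single Matrix Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bounds of Kuzborskij, Cella and Cesa-Bianchi for OFUL and linear Thompson Sampling run on a Frequent Directions sketch. The original argument imports results about the exact correlation matrix and transfers them, one by one, to the sketch. We analyze the sketch directly. The linear algebra consists of taking the sum, the trace and the determinant of the identity that describes one update, and the only tail bounds used are those of Markov and Ville. We keep the original algorithms, confidence radii and assumptions, and obtain slightly sharper bounds.
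\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner repeatedly picks an action $\bx_t$ from a finite set $D_t\subset\R^d$ and receives the reward $Y_t=\bx_t\tp\ws+\eta_t$, where $\ws$ is unknown and $\eta_t$ is noise. If $\xs_t$ maximizes $\bx\tp\ws$ over $D_t$, the regret after $T$ rounds is
\[
R_T=\sum_{t=1}^T r_t~,\qquad r_t=(\xs_t-\bx_t)\tp\ws~.
\]
The two standard policies, OFUL \citep{abbasi2011} and linear Thompson Sampling, or TS \citep{agrawal2013}, store the $d\times d$ matrix $\bV_t=\lambda\bI+\sum_{s\le t}\bx_s\bx_s\tp$. To avoid this quadratic cost, \citet{kcc}, henceforth KCC, replaced it with a Frequent Directions sketch of size $m$. Their main theorem bounds the regret of the sketched OFUL, named SOFUL, by
\[
R_T=\tO\Big((1+\ve_m)^{3/2}\,\tm\,\sqrt{T}\Big)~,\qquad \tm=m+d\ln(1+\ve_m)~,
\]
where $\ve_m$ measures the part of the spectrum that the sketch misses. They also prove a gap-dependent version, and a bound larger by $\sqrt d$ for sketched linear TS.

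Their proof passes through $\bV_t$. It quotes the self-normalized inequality and the leverage score lemma of \citet{abbasi2011}, both of which concern $\bV_t$. Three comparison arguments, for determinants, for leverage scores and for norms of the estimation error, then carry these results over to the sketch, whose error is bounded by quoting \citet{ghashami2016}. The TS bound also uses four results of \citet{abeille2017} and the Azuma--Hoeffding inequality.

We prove all three regret bounds without quoting any of these results, and without ever inverting $\bV_t$ or taking its determinant. The argument has three parts.
\begin{itemize}
\item A sketch update shrinks only $m$ eigenvalues. The leverage scores therefore telescope against the determinant of the sketched matrix itself, even though that matrix is not monotone in $t$.
\item The confidence radius of KCC can be read off a single Gaussian integral, provided that the sketch is substituted in the integrand before integrating. The SOFUL bounds then follow by optimism.
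\item For TS, one chain of inequalities replaces the convex analysis of the optimal value. Markov's inequality, applied to the product that was telescoped in the first part, replaces Azuma--Hoeffding.
\end{itemize}
The shorter route also loses less: $\tm$ improves to $\sqrt{m\tm}$ in each bound, and the gap-dependent bound extends to TS.

\paragraph{Additional related work.}
The closest technique is that of \citet[Theorem~3]{luo2016}, who analyze the Online Newton Step through the log-determinant of a Frequent Directions sketch and pay additively for the shrinkage. Our Lemma~\ref{lem:lev} is a version of their estimate for the scores computed before the update. The Gaussian integral is the method of mixtures \citep{pena2004,abbasi2011}, and our proof of Proposition~\ref{prop:rho} condenses the trace argument of \citet{ghashami2016}. The split of the estimation error into noise and bias, the optimism step and the use of $\sum_t r_t^2$ are standard \citep{dani2008,abbasi2011} and are shared with KCC. Comparing TS with a pessimistic benchmark fixed before sampling is an idea of \citet{agrawal2013}, also used by \citet{abeille2017} and \citet{kveton2019}. We use a variant of this benchmark, followed by a Chernoff-type argument.

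The later work known to us changes the algorithm or the model, and we are not aware of another proof for the two policies of KCC. \citet{chen2020} add the discarded mass to the regularizer, which restores monotonicity. Their bound for the resulting policy already contains the factor $\sqrt{m\tm}$ and depends more mildly on the spectral error. \citet{wen2026} let the sketch grow, \citet{yang2026} sketch clusters of actions separately, and \citet{he2026} treat multinomial logistic rewards. Without sketching, \citet{kitamura2026} shorten the analysis of TS by modifying its perturbation.

\section{Setting and preliminaries}
For positive definite $\bA$ we write $\|\bx\|_{\bA}=\sqrt{\bx\tp\bA\bx}$, and $\preceq$ is the semidefinite order. The matrix $\bX_t$ has rows $\bx_1\tp,\dots,\bx_t\tp$. Let $\sF_t$ be the $\sigma$-algebra generated by the first $t-1$ rounds together with $D_t$. As in KCC, there are known constants $L,S>0$ and $R\ge0$ such that all actions have norm at most $L$, $\|\ws\|\le S$, and
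\[
\E\big[e^{\alpha\eta_t}\,\big|\,\sF_t,\bx_t\big]\le e^{\alpha^2R^2/2}\qquad\text{for all }\alpha\in\R~.
\]
In particular $0\le r_t\le 2LS$. We fix $\lambda>0$ and $\delta\in(0,1)$, and set $S_\lambda=S\sqrt\lambda\,(1+1/\lambda)$. The perturbations used by TS come from the following class.

\begin{definition}[TS-sampling distribution; \citealp{abeille2017}]\label{def:ts}
The law of $\bZ\in\R^d$ is TS-sampling with constants $p,c,c'>0$ if, for every unit vector $\bu$ and every $\alpha\in(0,1)$,
\[
\P\big(\bu\tp\bZ\ge1\big)\ge p\qquad\text{and}\qquad\P\Big(\|\bZ\|>\sqrt{cd\ln(c'd/\alpha)}\Big)\le\alpha~.
\]
\end{definition}

As in the statements of KCC, $\tO$ hides logarithmic factors and treats $L,p,c,c'$ as constants. Each of our bounds is also given explicitly.

\section{The sketched correlation matrix}
\paragraph{Frequent Directions.}
Fix $m\in\{1,\dots,d\}$. Frequent Directions \citep{liberty2013,ghashami2016} starts from $\bS_0=\bzero\in\R^{m\times d}$ and keeps the last row of the sketch equal to zero. At round $t$ it diagonalizes a matrix of rank at most $m$,
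\[
\bS_{t-1}\tp\bS_{t-1}+\bx_t\bx_t\tp=\sum_{i=1}^m\sigma_i\bu_i\bu_i\tp~,\qquad\sigma_1\ge\dots\ge\sigma_m\ge0~,
\]
with orthonormal $\bu_i$. It then sets $\rho_t=\sigma_m$ and takes $\sqrt{\sigma_i-\rho_t}\,\bu_i\tp$ as the $i$-th row of $\bS_t$. The sketched correlation matrix and least squares estimate are
\[
\tV_t=\lambda\bI+\bS_t\tp\bS_t\qquad\text{and}\qquad\tw_t=\tV_t^{-1}\sum_{s=1}^t\bx_sY_s~.
\]
In terms of the rank-$m$ orthogonal projection $\bP_t=\sum_{i\le m}\bu_i\bu_i\tp$, one update reads
\begin{equation}\label{eq:step}
\tV_{t-1}+\bx_t\bx_t\tp=\tV_t+\rho_t\bP_t~.
\end{equation}
This is the identity of the title.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\bX_T\tp\bX_T$. The \emph{spectral error} is\footnote{KCC print the numerator as $\lambda_{d-k}+\dots+\lambda_d$. This is an indexing slip: \eqref{eq:eps} is the quantity in the result of \citet{ghashami2016} that they invoke, and \citet{wen2026} quote their theorem with this numerator. With the printed one the theorem would be false. Take $d=2$, $m=1$, no noise, $\ws=(1/2,1)$, $D_1=\{\be_1\}$ and $D_t=\{\be_1,\be_2\}$ for $t>1$. Then $\tV_t=\lambda\bI$ and SOFUL always plays $\be_1$, so $\lambda_d=0$ while $R_T=(T-1)/2$.}
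\begin{equation}\label{eq:eps}
\ve_m=\min_{0\le k<m}\frac{\lambda_{k+1}+\dots+\lambda_d}{\lambda(m-k)}~.
\end{equation}
We use the abbreviations
\[
\bar\rho_t=\sum_{s=1}^t\rho_s~,\qquad
\kappa_t=1+\frac{\bar\rho_t}{\lambda}~,\qquad
\ell_t=m\ln\Big(1+\frac{tL^2}{m\lambda}\Big)~,\qquad
q_t=\|\bx_t\|^2_{\tV_{t-1}^{-1}}~.
\]
The next three statements hold for every policy. All proofs are in Section~\ref{sec:proofs}.

\begin{proposition}[\citealp{ghashami2016}]\label{prop:rho}
$\bar\rho_T\le\lambda\ve_m$.
\end{proposition}

\begin{lemma}[Leverage scores of the sketch]\label{lem:lev}
Let $G=\ell_T+m\ve_m$. Then
\[
\sum_{t=1}^T\ln(1+q_t)\le G\qquad\text{and}\qquad\sum_{t=1}^T\min\{1,q_t\}\le2G~.
\]
\end{lemma}

Unlike Lemma~1 of KCC, this bound does not involve $d$. The following is their Theorem~2, with the same radius.

\begin{theorem}[Confidence ellipsoid of the sketch]\label{thm:conf}
With probability at least $1-\delta$, for all $t\ge0$,
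\[
\|\tw_t-\ws\|_{\tV_t}\le\tb_t(\delta):=R\sqrt{\kappa_t\Big(\ell_t+d\ln\kappa_t+2\ln\frac1\delta\Big)}+S_\lambda\kappa_t~.
\]
\end{theorem}

The radius is nondecreasing in $t$. Our regret bounds are expressed through $G$ and $B(\delta)=\max\{LS,\tb_T(\delta)\}$. Since $\kappa_T\le1+\ve_m$ and $S\le S_\lambda$,
\begin{equation}\label{eq:orders}
G=\tO\big(m(1+\ve_m)\big)\qquad\text{and}\qquad
B(\delta)^2=\tO\big((1+\ve_m)^2\,\tm\,(R^2+S_\lambda^2)\big)~,
\end{equation}
where each estimate hides one power of $\ln T$.

\section{Regret of sketched OFUL}
Algorithm~\ref{alg:soful} is the optimistic policy for the ellipsoid of Theorem~\ref{thm:conf}.

\begin{algorithm}[H]
\caption{(SOFUL; Algorithm 5 of KCC)}\label{alg:soful}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Receive $D_t$ and play $\bx_t\in\argmax_{\bx\in D_t}\big\{\bx\tp\tw_{t-1}+\tb_{t-1}(\delta)\|\bx\|_{\tV_{t-1}^{-1}}\big\}$
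\State Receive $Y_t$, then update the sketch and the estimate
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:soful}
With probability at least $1-\delta$, SOFUL has regret
\[
R_T\le B(\delta)\sqrt{8GT}=\tO\Big((1+\ve_m)^{3/2}\sqrt{m\tm}\,(R+S_\lambda)\sqrt T\Big)~.
\]
\end{theorem}

Say that the problem has \emph{gap} $\Delta>0$ if $(\xs_t-\bx)\tp\ws\ge\Delta$ for every $t\le T$ and every suboptimal $\bx\in D_t$.\footnote{This is the gap to the second best action, which KCC describe in words and use in their proof. Their displayed definition has a maximum over $\bx$ where a minimum is meant.}

\begin{theorem}\label{thm:gap}
If the problem has gap $\Delta$, then with probability at least $1-\delta$, SOFUL has regret
\[
R_T\le\frac{8B(\delta)^2G}{\Delta}=\tO\Big((1+\ve_m)^3\,m\tm\,(R^2+S_\lambda^2)\frac{(\ln T)^2}{\Delta}\Big)~.
\]
\end{theorem}

Since $m\le\tm$, these results imply Theorems~3 and~4 of KCC. The additional factor $\max\{1,1/\sqrt\lambda\}$ in their statements is not needed.

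\section{Regret of sketched linear TS}
Algorithm~\ref{alg:ts} explores by perturbing the estimate. It uses the confidence level $\delta'=\delta/(4T)$.\footnote{The pseudocode of KCC writes the multiplier as $\tb_t(\delta')$, which involves $\rho_t$ and is not available before $\bx_t$ is chosen. We use the index $t-1$, as their analysis does. Our proof applies unchanged to any $\sF_t$-measurable multiplier between $\tb_{t-1}(\delta')$ and $\tb_T(\delta')$.}

\begin{algorithm}[H]
\caption{(Sketched linear TS; Algorithm 6 of KCC)}\label{alg:ts}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Receive $D_t$ and draw $\bZ_t$ from a TS-sampling distribution, independently of $\sF_t$
\State Play $\bx_t\in\argmax_{\bx\in D_t}f_t(\bx)$, where $f_t(\bx)=\bx\tp\big(\tw_{t-1}+\tb_{t-1}(\delta')\tV_{t-1}^{-1/2}\bZ_t\big)$
\State Receive $Y_t$, then update the sketch and the estimate
\EndFor
\end{algorithmic}
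\end{algorithm}

\begin{theorem}\label{thm:ts}
Let $K=2+\sqrt{cd\ln\big(c'd/(p\delta')\big)}$ and $Q=\frac{30}{p}K^2B(\delta')^2\big(G+\ln\frac2\delta\big)$. With probability at least $1-\delta$, sketched linear TS has regret
\[
R_T\le\sqrt{QT}=\tO\Big((1+\ve_m)^{3/2}\sqrt{m\tm}\,(R+S_\lambda)\sqrt{dT}\Big)~,
\]
and also $R_T\le Q/\Delta$ if the problem has gap $\Delta$.
\end{theorem}

The first bound implies Theorem~5 of KCC.

\section{Proofs}\label{sec:proofs}
Besides elementary linear algebra and Markov's inequality, we use two textbook facts. The first is the inequality of \citet{ville1939}: a nonnegative supermartingale started at $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$. The second is the Gaussian integral: for positive definite $\bA$,
\begin{equation}\label{eq:gauss}
\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\R^d}\exp\Big(\bth\tp\bz-\frac12\|\bth\|_{\bA}^2\Big)\,d\bth
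=\frac{\exp\big(\frac12\|\bz\|^2_{\bA^{-1}}\big)}{\sqrt{\det(\bA/\lambda)}}~.
\end{equation}

\subsection{Linear algebra of the sketch}
Summing \eqref{eq:step} over the first $t$ rounds gives
\begin{equation}\label{eq:sum}
\bX_t\tp\bX_t=\bS_t\tp\bS_t+\bM_t~,\qquad\text{where}\quad\bM_t=\sum_{s=1}^t\rho_s\bP_s\quad\text{and}\quad\bzero\preceq\bM_t\preceq\bar\rho_t\bI~.
\end{equation}
Thus $\bS_t\tp\bS_t$ has trace at most $tL^2$. Its rank is at most $m$, so by the AM--GM inequality
\begin{equation}\label{eq:det}
\ln\det(\tV_t/\lambda)\le\ell_t~.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:rho}]
By \eqref{eq:sum}, $\bM_T\preceq\bar\rho_T\bI$ and $\bM_T\preceq\bX_T\tp\bX_T$, so the $i$-th largest eigenvalue of $\bM_T$ is at most $\min\{\bar\rho_T,\lambda_i\}$. Hence $m\bar\rho_T=\tr\bM_T\le k\bar\rho_T+\sum_{i>k}\lambda_i$ for every $0\le k<m$, which rearranges to the claim.
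\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
The left side of \eqref{eq:step} is a rank-one update, with determinant $(1+q_t)\det\tV_{t-1}$. Since $\bu_1,\dots,\bu_m$ are eigenvectors of $\tV_t$, the right side arises from $\tV_t$ by adding $\rho_t$ to $m$ eigenvalues, each of which is at least $\lambda$. Therefore
\[
(1+q_t)\det\tV_{t-1}\le(1+\rho_t/\lambda)^m\det\tV_t\le e^{m\rho_t/\lambda}\det\tV_t~.
\]
Telescoping gives $\sum_{t\le T}\ln(1+q_t)\le\ln\det(\tV_T/\lambda)+m\bar\rho_T/\lambda$, which is at most $G$ by \eqref{eq:det} and Proposition~\ref{prop:rho}. The second claim follows from $\min\{1,q\}\le2\ln(1+q)$ for $q\ge0$.
\end{proof}

\subsection{Proof of the confidence bound (Theorem~\ref{thm:conf})}
Let $\bz_t=\sum_{s\le t}\eta_s\bx_s$. By \eqref{eq:sum}, $\tV_t(\tw_t-\ws)=\bz_t+(\bM_t-\lambda\bI)\ws$. As $\tV_t\succeq\lambda\bI$,
\begin{equation}\label{eq:split}
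\|\tw_t-\ws\|_{\tV_t}\le\|\bz_t\|_{\tV_t^{-1}}+\frac{(\bar\rho_t+\lambda)S}{\sqrt\lambda}\le\|\bz_t\|_{\tV_t^{-1}}+S_\lambda\kappa_t~.
\end{equation}
If $R=0$ then $\bz_t=\bzero$ almost surely, so assume $R>0$. For fixed $\bth\in\R^d$, the noise assumption with $\alpha=\bth\tp\bx_t/R$ shows that $\exp\big(\bth\tp\bz_t/R-\frac12\|\bX_t\bth\|^2\big)$ is a nonnegative supermartingale started at $1$. By Tonelli's theorem, so is its average $N_t$ over $\bth\sim\mathcal N(\bzero,\bI/\lambda)$. Now \eqref{eq:sum} gives $\lambda\bI+\bX_t\tp\bX_t\preceq\tV_t+\bar\rho_t\bI\preceq\kappa_t\tV_t$. Substituting this in the integrand and applying \eqref{eq:gauss},
\[
N_t\ge\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\R^d}\exp\Big(\frac{\bth\tp\bz_t}{R}-\frac{\kappa_t}{2}\|\bth\|^2_{\tV_t}\Big)\,d\bth
=\frac{\exp\Big(\|\bz_t\|^2_{\tV_t^{-1}}\big/(2\kappa_tR^2)\Big)}{\sqrt{\kappa_t^d\det(\tV_t/\lambda)}}~.
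\]
By Ville's inequality, with probability at least $1-\delta$ we have $N_t\le1/\delta$ for all $t$. Taking logarithms and using \eqref{eq:det} yields $\|\bz_t\|^2_{\tV_t^{-1}}\le R^2\kappa_t\big(\ell_t+d\ln\kappa_t+2\ln\frac1\delta\big)$. Together with \eqref{eq:split}, this is the theorem.\qed

\subsection{Proof of the regret bounds for SOFUL (Theorems~\ref{thm:soful} and~\ref{thm:gap})}
Write $\|\bx\|_t=\|\bx\|_{\tV_{t-1}^{-1}}$, so that $\|\bx_t\|_t=\sqrt{q_t}$, and let $b_t=\tb_{t-1}(\delta)$. On the event of Theorem~\ref{thm:conf}, Cauchy--Schwarz gives $|\bx\tp(\tw_{t-1}-\ws)|\le b_t\|\bx\|_t$ for all $\bx$ and $t$. By the choice of $\bx_t$,
\[
\xst_t\ws\le\xst_t\tw_{t-1}+b_t\|\xs_t\|_t\le\bx_t\tp\tw_{t-1}+b_t\sqrt{q_t}\le\bx_t\tp\ws+2b_t\sqrt{q_t}~.
\]
Since also $r_t\le2LS$, we get $r_t^2\le4B(\delta)^2\min\{1,q_t\}$, and Lemma~\ref{lem:lev} gives $\sum_tr_t^2\le8B(\delta)^2G$. Both theorems now follow from \eqref{eq:orders} and
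\begin{equation}\label{eq:squares}
R_T\le\Big(T\sum_{t=1}^Tr_t^2\Big)^{1/2}~,\qquad R_T\le\frac1\Delta\sum_{t=1}^Tr_t^2~.
\end{equation}
The first inequality is Cauchy--Schwarz. The second holds under gap $\Delta$, as each $r_t$ is then $0$ or at least $\Delta$.\qed

\subsection{Proof of the regret bounds for sketched linear TS (Theorem~\ref{thm:ts})}
Now let $b_t=\tb_{t-1}(\delta')$ and $\gamma_t=K\max\{LS,b_t\}$, and consider the events
\[
E_t=\big\{\|\tw_{t-1}-\ws\|_{\tV_{t-1}}\le b_t\big\}\in\sF_t~,\qquad A_t=\big\{\|\bZ_t\|\le K-1\big\}~.
\]
By Definition~\ref{def:ts}, $\P(A_t\mid\sF_t)\ge1-p\delta'$. On $E_t\cap A_t$, Cauchy--Schwarz gives $|f_t(\bx)-\bx\tp\ws|\le\gamma_t\|\bx\|_t$ for all $\bx$. Since $\bx_t$ maximizes $f_t$, on this event the pessimistic value $\phi_t=\max_{\bx\in D_t}\{\bx\tp\ws-\gamma_t\|\bx\|_t\}$ satisfies
\begin{equation}\label{eq:chain}
\phi_t\le f_t(\bx_t)\le\bx_t\tp\ws+\gamma_t\sqrt{q_t}\le\phi_t+2\gamma_t\sqrt{q_t}~.
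\end{equation}
Define the $\sF_t$-measurable quantities
\[
g_t=\frac{\xst_t\ws-\phi_t}{2\gamma_t}\ge0~,\qquad s_t=\mathbb I\{E_t\}\min\{1,g_t^2\}~.
\]
The first two inequalities in \eqref{eq:chain} give $r_t\le\gamma_t(2g_t+\sqrt{q_t})$, and hence $r_t^2\le5\gamma_t^2(g_t^2+q_t)$. Since also $r_t\le2LS\le\gamma_t$,
\begin{equation}\label{eq:tsround}
r_t^2\le5\gamma_t^2\big(s_t+\min\{1,q_t\}\big)\qquad\text{on }E_t\cap A_t~.
\end{equation}

It remains to bound $\sum_ts_t$. Apply Definition~\ref{def:ts} in the direction of $\tV_{t-1}^{-1/2}\xs_t$ (in any direction if $\xs_t=\bzero$). Given $\sF_t$, with probability at least $p-p\delta'\ge p/2$, the event $A_t$ occurs and $\xst_t\tV_{t-1}^{-1/2}\bZ_t\ge\|\xs_t\|_t$. If $E_t$ holds as well, then
\[
f_t(\bx_t)\ge f_t(\xs_t)\ge\xst_t\tw_{t-1}+b_t\|\xs_t\|_t\ge\xst_t\ws~,
\]
and the last two inequalities in \eqref{eq:chain} give $\sqrt{q_t}\ge g_t$. Outside $E_t$ we have $s_t=0$. In either case $\P(q_t\ge s_t\mid\sF_t)\ge p/2$. Because $s_t\le1$, this implies
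\[
\E\Big[\frac1{1+q_t}\,\Big|\,\sF_t\Big]\le1-\frac p2\cdot\frac{s_t}{1+s_t}\le e^{-ps_t/4}~.
\]
By iterated conditioning, $\prod_{t\le T}e^{ps_t/4}/(1+q_t)$ has expectation at most $1$. Markov's inequality and Lemma~\ref{lem:lev} then give, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:ssum}
\frac p4\sum_{t=1}^Ts_t\le\sum_{t=1}^T\ln(1+q_t)+\ln\frac2\delta\le G+\ln\frac2\delta~.
\end{equation}

By Theorem~\ref{thm:conf} and a union bound, \eqref{eq:ssum} and all the events $E_t,A_t$ with $t\le T$ hold together, except with probability at most $\delta/2+\delta'+Tp\delta'\le\delta$. Summing \eqref{eq:tsround}, and using $\gamma_t\le KB(\delta')$ and Lemma~\ref{lem:lev}, we obtain
\[
\sum_{t=1}^Tr_t^2\le5K^2B(\delta')^2\Big(\frac4p\Big(G+\ln\frac2\delta\Big)+2G\Big)\le Q~.
\]
The theorem follows from \eqref{eq:squares}, \eqref{eq:orders} and $K=\tO(\sqrt d)$.\qed

\end{document}
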